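\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\hx}{\hat{x}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Phaseless inverse source scattering problem: no finite set of directions determines all convex sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an acoustic source of unit strength supported on a planar convex body. By a theorem of Gardner and McMullen, the body is determined by the multi-frequency far field pattern in four suitable directions. By a theorem of Averkov and Bianchi, it is determined up to translation and point reflection by the modulus of this pattern in all directions. We prove that these two reductions of the data cannot be combined. For every finite set of directions, there are two non-congruent strictly convex bodies, each bounded by two smooth arcs, whose far field patterns have the same modulus in these directions at all wave numbers. Hence a set of directions determines every planar convex source from phaseless data, up to translation and point reflection, if and only if it is infinite. The proof is a convex integration scheme. Four suitable directions do suffice if the body is centrally symmetric, or if a reference point source with three non-collinear complex strengths is added.

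\vspace{.2in} {\bf Keywords:} Phaseless data; sparse data; non-uniqueness; convex body; covariogram; convex integration.

\vspace{.2in} {\bf AMS subject classifications:} 35R30, 78A46, 52A10, 44A12, 42B10
\end{abstract}

\section{Introduction}

Recovering an acoustic source from the waves it radiates is a basic task in noise control and in medical imaging. One frequency is not enough for this, and the theory with many frequencies is surveyed in \cite{BLLT}. A real array has only finitely many receivers. Such broadband sparse data are studied in \cite{AHLS,GS,SK}, where each observation direction yields, under suitable assumptions, a strip containing the source.

Often only the intensity of the wave is recorded. The usual remedy is to add known reference sources or scatterers \cite{HNS,JLZ,ZGLL}. In particular, Ji, Liu and Zhang \cite{JLZ} treat data which are both sparse and phaseless by adding a point source with three different strengths. They motivate the reference by the invariances of the intensity, which hide the position of the source and a constant phase factor. These invariances do not hide its shape. In this paper we show that for sparse data the shape is also lost without a reference, even when the source is known to be homogeneous and convex.

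We first formulate the problem. Let $K\subset\R^2$ be a convex body, that is, a compact convex set with interior points. The radiating solution of $\Delta u+k^2u=-1_K$ has, with the usual normalization, the far field pattern
\begin{equation}\label{uinf}
u^\infty_K(\hx,k)=\int_Ke^{-ik\hx\cdot y}\,dy=\widehat{1_K}(k\hx),\qquad \hx\in\mathbb S^1.
\end{equation}
Its modulus does not change when $K$ is translated or replaced by $-K$. Fix $0<k_{min}<k_{max}$ and a set $\Theta\subset\mathbb S^1$ of observation directions.

\medskip
{\bf (IP)}:\quad{\em Determine the convex body $K$, up to translation and point reflection, from}
\[
\big\{|u^\infty_K(\hx,k)|:\ \hx\in\Theta,\ k\in(k_{min},k_{max})\big\}.
\]

This problem lies between two classical ones. If the phase is known, the data are equivalent to the X-rays of $K$ in the directions orthogonal to $\Theta$. This is Hammer's X-ray problem, and Gardner and McMullen \cite{GM} proved that four suitable directions determine every convex body; see also \cite{Gardner}. If the phase is unknown but $\Theta=\mathbb S^1$, the data are equivalent to the covariogram $z\mapsto|K\cap(K+z)|$. Uniqueness in this case was conjectured by Matheron and proved by Averkov and Bianchi \cite{AB}. Convergent reconstructions from a growing number of samples are given in \cite{BGK}.

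These results suggest that some finite $\Theta$ should suffice for {\bf (IP)}. So does a count of unknowns. Two convex bodies are described by four functions of one variable, while each direction imposes one functional equation on them. Our main result, Theorem \ref{main}, shows that this is false.

\medskip
\noindent{\em For every finite $\Theta\subset\mathbb S^1$ there are non-congruent strictly convex bodies $K$ and $L$ such that $|u^\infty_K(\hx,k)|=|u^\infty_L(\hx,k)|$ for all $\hx\in\Theta$ and all $k>0$.}

\medskip
It follows that {\bf (IP)} is uniquely solvable for every $K$ exactly when $\Theta$ is infinite. The only earlier counterexamples we know are those of \cite{GM}, which have equal phased data and exist only for special sets $\Theta$ related to affinely regular polygons. The standard source of non-uniqueness in phase retrieval is the reflection of a convolution factor; see \cite{Walther}, and \cite{NX} for recent multidimensional examples. This can be done in each direction separately. The difficulty is to make the resulting functions the X-rays of one convex body.

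The proof follows the pattern of convex integration, which goes back to Nash \cite{Nash}; the use of relaxed solutions and rapidly growing frequencies is familiar from \cite{DS}. If a boundary is blurred, finitely many of its X-rays can be adjusted almost independently. The blur can then be replaced by a fast oscillation which is small enough to keep convexity. This leaves a high-frequency error that is larger than the one corrected. Without the phase, two facts allow us to remove it. First, an oscillation shared by $K$ and $L$, or by $K$ and $-L$, has almost no effect on the difference of the intensities. Second, the effect of an unshared oscillation can be cancelled by the product of two shared perturbations, one of each kind.

The paper is arranged as follows. Section \ref{Model} introduces sources with blurred boundaries and two operations on them. Section \ref{Scheme} gives one cycle of the correction scheme. In Section \ref{Uni} we prove the main theorem and the complementary uniqueness results. Section \ref{Disc} discusses the limits of the construction.

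\section{Relaxed source model}\label{Model}

In this section and the next, $N\ge2$ and $s_1,\dots,s_N$ are distinct numbers in $(-s_*,s_*)$, where $s_*\le10^{-5}$ is a small absolute constant. The observation directions are those of the vectors $(1,s_j)$. Points of the plane are written $(x,y)$, and $\hat v(k)=\int e^{-ikt}v(t)\,dt$. Functions of $k$ or $t$ generally depend on $j$. We suppress this index, and every assertion is meant for all $j$.

\subsection{Sources with random boundaries}

Let $u_0(x)=1-x^2$. An {\em arc} is a function $u\in C^2[-1,1]$ with $u(\pm1)=0$ and $\|u-u_0\|_{C^2}\le s_*$. The map $\pi_u(x)=x+s_ju(x)$ is then a diffeomorphism of $[-1,1]$ with $|\pi_u(x)-x|\le3s_*(1-|x|)$, and
\begin{equation}\label{Xu}
\int_{-1}^1\int_0^{u(x)}e^{-ik(x+s_jy)}\,dy\,dx=\widehat{Xu}(k),
\end{equation}
where $Xu=u\circ\pi_u^{-1}$ on $[-1,1]$ and $Xu=0$ elsewhere. Four arcs define the strictly convex bodies
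\begin{equation}\label{KL}
K=\{|x|\le1,\ -u_2(-x)\le y\le u_1(x)\},\qquad L=\{|x|\le1,\ -u_4(-x)\le y\le u_3(x)\}.
\end{equation}

We allow the arcs to be random and put $A_\alpha=\Ex\,\widehat{Xu_\alpha}$, $\alpha=1,\dots,4$. For real $k$ set
\[
F=A_1+\ov{A_2},\quad G=A_3+\ov{A_4},\quad M=F+G=\Sigma+iH_1,\quad D=F-G=\sigma+iH_2.
\]
Here $\Sigma,\sigma$ are real and even, $H_1,H_2$ are real and odd, and all four extend to entire functions. The {\em error} is
\begin{equation}\label{E}
E=|F|^2-|G|^2=\Re(M\ov D)=\Sigma\sigma+H_1H_2.
\end{equation}
For deterministic arcs, $F(k)=\widehat{1_K}(k,ks_j)$ and $G(k)=\widehat{1_L}(k,ks_j)$. Our aim is therefore $E=0$.

\begin{lemma}\label{zeros}
If $s_*$ is small enough, the zeros $k_m$ of $\Sigma$ are real and simple. There is one in each disc of radius $1/2$ centered at a nonzero root of $\tan k=k$. Moreover $|\Sigma'(k_m)|\ge ck_m^{-2}$, and outside these discs
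\begin{equation}\label{lower}
|\Sigma(k)|\ge c(1+|k|)^{-2}e^{|\Im k|},
\end{equation}
with an absolute constant $c>0$.
\end{lemma}
\begin{proof}
We have $\Sigma=\hat f_\Sigma$, where $f_\Sigma$ is even, supported in $[-1,1]$, zero at $\pm1$, and $\|f_\Sigma-4u_0\|_{C^2[-1,1]}\le Cs_*$. Two integrations by parts give $|\Sigma-4\hat u_0|\le Cs_*(1+|k|)^{-2}e^{|\Im k|}$. The function $4\hat u_0=16(\sin k-k\cos k)/k^3$ has only real simple zeros, those of the Bessel function $J_{3/2}$, and it satisfies \eqref{lower}. This gives \eqref{lower} for $\Sigma$. Rouch\'e's theorem gives one zero in each disc, which is real by symmetry. The bound for $\Sigma'(k_m)$ follows from the minimum principle for $\Sigma(k)/(k-k_m)$.
\end{proof}

We call a tuple $g=(g_j)$ of functions analytic near $0$ {\em consistent} if, for every $p<N$, the numbers $g_j^{(p)}(0)$ are the values at $s_j$ of one polynomial of degree at most $p$. These are the usual moment conditions of tomography. The Fourier transform of a compactly supported planar distribution, evaluated at $(k,ks_j)$, is consistent. So is any tuple that is $O(k^N)$. Consistency is preserved by sums, products, real and imaginary parts, and division by a consistent tuple not vanishing at $0$.

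We write $v=O_\mu(\delta)$ if $|v^{(r)}|\le C^{r+1}(r!)^2\mu^r\delta$ for all $r\ge0$. All fixed cutoffs and bumps are taken in the Gevrey class $O_1(1)$. Differentiation multiplies $\delta$ by $\mu$. Gevrey bounds are preserved by products, composition, and inverse and implicit functions \cite{Komatsu}. After rescaling, this shows that $O_\mu(\delta)$ is preserved by composition with $\pi$ or $\pi^{-1}$, and by the push-forward $\pi_*v=(v/\pi')\circ\pi^{-1}$, whenever $\pi'=O_\mu(1)$ and $1/2\le\pi'\le2$. If $v=O_\mu(\delta)$ on $\R$ has support in $[-2,2]$, then
\begin{equation}\label{decay}
|\hat v(k)|\le C\delta\exp\big(-c\sqrt{|k|/\mu}\big),\qquad|\Im k|\le1.
\end{equation}

\subsection{Layers}

A {\em layer} adds to each arc a term
\[
U(x,\phi)=h\,\chi(x)\,Y(x,\phi),\qquad\mbox{where}\quad \arccos Y+\pi w(x,Y)=\arccos(\cos\phi).
\]
The amplitude $h$ and the phase $\phi$ are common to the four arcs. The cutoff $\chi$ and the {\em shape function} $w$ may depend on the arc. The function $w$ is small in $C^1$ and supported in $\{\chi=1\}\times(-\frac12,\frac12)$. Thus $Y$ is smooth, and $Y=\cos\phi$ when $|\cos\phi|\ge1/2$.

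The layer is {\em active} if $\phi$ is uniformly distributed on $[0,2\pi]$, independently of the other layers. In that case
\begin{equation}\label{law}
\mathbb P\{Y(x,\phi)>y\}=\pi^{-1}\arccos y+w(x,y),\qquad|y|\le1.
\end{equation}
To {\em freeze} the layer at frequency $\la$ is to replace $\phi$ by $\la x$.

The layers are grouped in cycles $q=0,1,2,\dots$, with parameters
\[
\La_{q+1}=\La_q^{10^6},\qquad b_q=\La_q^{-P_q},\qquad a_q=b_q^{2N+4},\qquad\eps_q=a_q^{2N+4}.
\]
Here $\La_0$ is large, $P_0=10^8N^2$, $P_1=(N+1)P_0$, and $P_{q+1}\in\{P_q,P_q+1\}$ for $q\ge1$. When one cycle is under discussion we drop the index $q$.

Fix a nondecreasing cutoff $\chi_0$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put
\[
\rho_c(x)=\chi_0(100(x-c)),\qquad\eta_n(x)=\chi_0\big(\La^n(1-|x|)-1\big),\qquad\omega=(\eta_{300}-\eta_{10})1_{\{x<0\}}.
\]
Every cycle $q\ge1$ has the following four layers.
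\begin{center}
\begin{tabular}{c|c|l}
layer&amplitude&cutoff\\\hline
1&$a$&$\rho_{0.05}(|x|)\,\eta_9$ on all arcs\\
2&$a$&$1-\rho_{0.07}(|x|)$ on all arcs\\
3&$b$&$\rho_{-0.02}\,\eta_{10}$ on arcs $1,3$;\quad $\rho_{0.03}\,\eta_{10}$ on arcs $2,4$\\
4&$b$&$\omega+\rho_{-0.8}-\rho_{-0.11}$ on arcs $1,4$;\quad $\omega$ on arcs $2,3$
\end{tabular}
\end{center}
Cycle $0$ has one layer, with amplitude $b_0$ and cutoff $\rho_{-0.9}-\rho_{-0.06}$. It is added to arcs $1,4$ and subtracted from arcs $2,3$. We also add the deterministic bump $b_0(\rho_{0.4}-\rho_{0.6})$ to arcs $1,3$.

Each $u_\alpha$ is the sum of $u_0$ and all these terms, from all cycles. At the start every layer is active and every shape function is zero. Two arcs are {\em tied} on a set if all their summands agree there. The ties
\begin{equation}\label{ties}
u_1=u_3\ \mbox{on }[-0.02,1],\qquad u_2=u_4\ \mbox{on }[0.03,1],\qquad u_1=u_4\ \mbox{on }[-0.8,-0.1]
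\end{equation}
hold at the start and will be kept throughout.

During cycle $q$, the layers of later cycles are still in their initial form. Those of each earlier cycle $p$ are frozen and satisfy
\begin{equation}\label{old}
\Big|\frac{d^r}{dx^r}U(x,\la x)\Big|\le(r!)^2\La_{p+1}^r\sqrt{b_p},\qquad r\ge0.
\end{equation}
Fix a bump $\psi$ of integral one with support in $(-\frac12,\frac12)$. For $\La\le\mu\le\La^{10^5}$, the state has {\em scale} $\mu$ if the layers of the present cycle satisfy two conditions. All frozen frequencies are at most $\mu$. Every shape function has the form $\sum_{p<N}w_p(x)\psi^{(p)}(y)$, with $w_p=O_\mu(\La^{-1})$ supported in $\{1-|x|\ge1/(2\mu)\}$. A state of scale $\mu$ also has every larger scale in this range.

We record what this implies. The $C^2$ norms of all layers have a small sum, so the $u_\alpha$ are arcs for every realization. The $r$th derivative of any cutoff is at most $C^{r+1}(r!)^2(1-|x|)^{-r}$. Hence, on $\{1-|x|\ge1/(10\mu)\}$, the sum of the active layers is $O_\mu(b)$ and $u_\alpha'=O_\mu(1)$. On $\{1-|x|\le1/(2\mu)\}$ the four arcs coincide. Thus $Xu_\alpha-Xu_{\alpha'}=O_\mu(1)$ on $\R$, and
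\begin{equation}\label{smooth}
\sigma,\ iH_1,\ iH_2\ \mbox{ are transforms of real functions $O_\mu(1)$ supported in $[-1,1]$.}
\end{equation}

Constants may depend on $N$, the $s_j$ and the present value of $P$. They do not depend on $q$, on $\La$ or on the other cycles, and $\La$ is assumed large in terms of them. A quantity is {\em negligible} if it is $O(\La^{-J})$, where $J$ can be made as large as we wish by increasing some auxiliary integers, such as orders of expansions and numbers of iterations. These integers are fixed before $\La$. They enter the constants, but not the exponents in our bounds for sizes and scales. We write $\approx$ for equality up to a negligible error, uniformly for real $k$ in the stated range.

\subsection{Two operations}

For $I\subset(-1,1)$ let $I^+=\{x:\ {\rm dist}(x,I)\le10^{-3}(1-|x|)\}$. The first operation changes $N$ X-rays at once. We call it a {\em move} with target $\varphi$.

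\begin{lemma}\label{move}
Let the state have scale $\mu$, and let $I\subset\{1-|x|\ge1/\mu\}$ be an interval of length at least $1/\mu$. Take an active layer of the present cycle, of amplitude $h$, whose cutoff on arc $\alpha$ equals $1$ on $I^+$. Let $\varphi=O_\mu(h^{N+1})$ be real and supported in $I$. Assume that $\hat\varphi$ is consistent, or that the moments of $\varphi$ of order less than $N$ are negligible.

Then the shape function can be changed over $I^+$ so that the scale remains $\mu$ and the change of $A_\alpha$ is $\approx\hat\varphi$. If two arcs are tied on $I^+$, the same change serves for both.
\end{lemma}
\begin{proof}
Negligible moments can be removed by subtracting negligible bumps supported in $I$. So we may assume consistency.

Let $\tilde u$ be the arc without the chosen layer. Add $\sum_{p<N}h^{-p-1}m_p(x)\psi^{(p)}(y)$ to the shape function. By \eqref{Xu}, \eqref{law} and independence, $A_\alpha$ changes by exactly
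\[
\widehat{\cL m}(k)=\sum_{p<N}(iks_j)^p\,\Ex\iint m_p(x)\psi(y)e^{-ik(x+s_j\tilde u(x)+s_jhy)}\,dy\,dx.
\]
Let $\bar u=\Ex\tilde u$, and define $\cL^0$ by the same formula with $\bar u(x)$ in place of $\tilde u(x)+hy$. With $\pi_j(x)=x+s_j\bar u(x)$, we have $(\cL^0m)_j=\sum_p(s_j\pa_t)^p(\pi_j)_*m_p$. This is the image under $(x,y)\mapsto x+s_jy$ of the distribution
\begin{equation}\label{form}
\sum_{p<N}\pa_y^p(m_p\delta_\Gamma),\qquad\delta_\Gamma=\delta(y-\bar u(x)).
\end{equation}

We first solve $\cL^0m=\varphi$, treating the directions in turn. Let $I'$ be the smallest interval containing all $\pi_j^{-1}(I)$. Suppose that the remaining target $\varphi$ is consistent, that $\varphi_j$ is supported in $\pi_j(I')$, and that $\varphi_j=0$ for $j<l$. A polynomial of degree at most $l-2$ with $l-1$ roots is zero, so the moments of $\varphi_l$ of order at most $l-2$ vanish. Hence there is $g$, supported in $I'$, with
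\[
\varphi_l=\prod_{j<l}(s_l-s_j)\ \pa_t^{l-1}(\pi_l)_*g.
\]
The distribution $\prod_{j<l}(\pa_y-s_j\pa_x)(g\delta_\Gamma)$ has image $0$ in the directions $j<l$ and image $\varphi_l$ in direction $l$. It has the form \eqref{form}, because $\pa_x(g\delta_\Gamma)=g'\delta_\Gamma-\pa_y(\bar u'g\delta_\Gamma)$. Subtract its images from $\varphi$ and pass to $l+1$. For a target $O_\mu(\delta)$, this gives a solution $m=O_\mu(\delta\mu^{N^2})$ supported in $I'$.

On $I^+$ we have $\tilde u+hy-\bar u=O_\mu(b)$. Interpolating linearly between $\bar u$ and $\tilde u+hy$ and differentiating in the parameter, we obtain
\[
\varphi-\cL m=\cL^0m-\cL m=O_\mu(\delta b\mu^{N^2+N})=O_\mu(\delta/\La).
\]
This residual is consistent, and its support lies within $Cb$ of $\pi_j(I')$. We enlarge $I'$ by $Cb\ll1/\mu$ and repeat. After a fixed number of repetitions the residual is negligible, and all supports remain in $I^+$. The coefficients added to the shape function are $O_\mu(h\mu^{N^2})=O_\mu(\La^{-1})$. The construction uses the arc only on $I^+$, which gives the last assertion.
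\end{proof}

The second operation is freezing.

\begin{lemma}\label{freeze}
Let $\La^3\le\la\le\La^{10^5}$ and let the state have scale $\la^{1/3}$. Freeze at frequency $\la$ a layer of the present cycle, of amplitude $h$, supported in $\{1-|x|\ge\la^{-1/3}\}$. Then $A_\alpha$ changes by $\hat v_\alpha$, where
\[
v_\alpha=O_\la(h),\qquad{\rm supp}\,v_\alpha\subset({\rm supp}\,\chi)^+,\qquad\hat v_\alpha\approx0\ \mbox{ for }|k|\le\la/2.
\]
Suppose also that the arcs are paired as $\{1,3\},\{2,4\}$ or as $\{1,4\},\{2,3\}$, and that each pair is tied on the supports of its cutoffs. Then the change of $E$ is negligible.
\end{lemma}
\begin{proof}
Let $\tilde u$ be the arc without the layer. By \eqref{Xu}, $X(\tilde u+v)-X\tilde u=\int_0^1(\pi_{\tilde u+\tau v})_*v\,d\tau$. Taking $v=U(x,\la x)$ and $v=U(x,\phi)$ gives the size and the support of $v_\alpha$.

Let $c_n(x)$ be the Fourier coefficients in $\phi$ of $\int_0^{U(x,\phi)}e^{-iks_jy}dy$. Then
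\[
\hat v_\alpha(k)=\Ex\sum_{n\ne0}\int c_n(x)\,e^{i(n\la x-k\pi_{\tilde u}(x))}\,dx.
\]
For $|k|\le\la/2$ the phase has derivative at least $|n|\la/4$ in modulus. Since $|k|h\le1$, each derivative of $c_n$ or of $\pi_{\tilde u}'$ costs at most $C\la^{1/3}$. Each integration by parts therefore gains $C\la^{-2/3}/|n|$, and $\hat v_\alpha\approx0$.

For the first pairing, $v_1=v_3$ and $v_2=v_4$. Then $\sigma$ and $H_2$ are unchanged, and $E$ changes by $\sigma\,\delta\Sigma+H_2\,\delta H_1$. For the second pairing, $\sigma$ and $H_1$ are unchanged, and $E$ changes by $\sigma\,\delta\Sigma+H_1\,\delta H_2$. In each product both factors are bounded. The second is negligible for $|k|\le\la/2$, and the first is negligible for $|k|\ge\la/2$ by \eqref{smooth} and \eqref{decay}.
\end{proof}

\section{Correction scheme}\label{Scheme}

A cycle $q\ge1$ starts from a state of scale $\La$ with $|E|\le\eps$ on $\R$.

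\medskip
{\bf Correction Scheme.}
\begin{itemize}{\em
\item (1). Make $E$ negligible by moves in layers $1$ and $2$. The scale becomes $\La^8$.
\item (2). Freeze layer $1$ at frequency $\La^{100}$, and restore $E\approx0$ by moves in layers $3$ and $4$. The scale becomes $\La^{200}$.
\item (3). Do the same with layer $2$ at frequency $\La^{1000}$. The scale becomes $\La^{2000}$.
\item (4). Freeze layer $3$ at frequency $\La^{10^4}$, and then layer $4$ at frequency $\La^{10^5}$.}
\end{itemize}

Targets of moves must vanish near $\pm1$, so we need a smoothing which shifts supports inwards. Fix a cutoff $\zeta$, supported in $[-\frac12,2]$, with $\zeta(t)+\zeta(-t)=1$ near $[-1,1]$. Fix a real bump $\vartheta$, supported in $[-2,-1]$, with $\hat\vartheta(k)=1+O(k^{Q'})$, where $Q'$ is a large auxiliary integer. If $g=\hat v$ and $v$ is a distribution supported in $[-1,1]$, put
\begin{equation}\label{Idef}
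\cI_\mu g(k)=\hat\vartheta(k/\mu)\,\widehat{\zeta v}(k)+\hat\vartheta(-k/\mu)\,\widehat{\zeta(-\cdot)v}(k).
\end{equation}
This operation preserves the reality and the parity of $v$. Suppose $|g(k)|\le\delta(1+|k|/\mu)^p$ on $\R$, with $p$ fixed. Multiplying $v$ by a fixed cutoff preserves this bound up to a constant. Hence $\cI_\mu g$ is the transform of a function $O_\mu(\delta\mu)$, supported in $\{1-|t|\ge1/\mu\}$ and within $2/\mu$ of ${\rm supp}\,v$, and
\begin{equation}\label{Iapprox}
|\cI_\mu g(k)-g(k)|\le C\delta|k/\mu|^{Q'},\qquad|k|\le\mu.
\end{equation}
In particular, $\cI_\mu$ preserves consistency.

\subsection{Reduction of the error}

\begin{lemma}\label{reduce}
Step (1) can be carried out keeping the ties \eqref{ties}.
\end{lemma}
\begin{proof}
We keep $\Sigma$, make $H_1H_2$ almost vanish at its zeros, and then solve \eqref{E} for $\sigma$. Put
\[
L_m(k)=\Big(\frac k{k_m}\Big)^{2N}\frac{\Sigma(k)}{\Sigma'(k_m)(k-k_m)}.
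\]
Then $L_m(k_n)=\delta_{mn}$, and $\sum_m|L_m(k)|\le C|k|^{2N}e^{|\Im k|}$ by Lemma \ref{zeros}.

At the zeros, $|H_1H_2|=|E|\le\eps$. Split the zeros with $|k_m|\le\La^2$ into two symmetric sets $Z_1,Z_2$ such that $|H_n|\le\sqrt\eps$ on $Z_n$. Define
\[
g_n=-\sum_{k_m\in Z_n}H_n(k_m)L_m,\qquad\tilde H_1=H_1+\cI_{\La^3}g_1,\qquad\tilde H_2=H_2+\cI_{\La^5}g_2.
\]
The $g_n$ are real, odd and consistent. By the Paley--Wiener theorem they are transforms of distributions supported in $[-1,1]$.

By \eqref{Iapprox}, $\tilde H_n\approx0$ on $Z_n$. If $\La^2<|k_m|\le\La^4$, then $g_2(k_m)=0$, and so $\tilde H_2(k_m)\approx0$ by \eqref{Iapprox}, \eqref{smooth} and \eqref{decay}. If $|k_m|>\La^4$, then $\tilde H_1(k_m)\approx0$ by \eqref{decay}. Thus
\[
\tilde E=\Sigma\sigma+\tilde H_1\tilde H_2
\]
is uniformly negligible on the zeros of $\Sigma$. It is the transform of a function $O_{\La^5}(1)$ supported in $[-2,2]$. On $\R$ we have $|\tilde E|\le\sqrt\eps\La^{15N}$, and therefore $|\tilde E(k)|\le\sqrt\eps\La^{15N}e^{2|\Im k|}$ on $\C$. The function
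\[
g_0=-\frac1\Sigma\Big(\tilde E-\sum_m\tilde E(k_m)L_m\Big)
\]
is entire, real, even and consistent. By \eqref{lower} and the maximum principle in the discs,
\[
|g_0(k)|\le C\sqrt\eps\La^{15N}(1+|k|)^{2N+2}e^{|\Im k|}.
\]
So $g_0$ is also the transform of a distribution supported in $[-1,1]$. The same argument, with \eqref{decay} for $\tilde E$, shows that $(1+|k|)^{-2N-2}g_0\approx0$ for real $|k|\ge\La^6$. Since $\hat\zeta$ decreases rapidly, \eqref{Idef} gives $\cI_{\La^8}g_0\approx0$ for $|k|\ge\La^7$. In that range also $\tilde E\approx0$. For $|k|\le\La^7$ we have $\cI_{\La^8}g_0\approx g_0$ and $\Sigma g_0\approx-\tilde E$. Hence
\[
\Sigma\,(\sigma+\cI_{\La^8}g_0)+\tilde H_1\tilde H_2\approx0\quad\mbox{on }\R.
\]

It remains to realize these changes of $\sigma,H_1,H_2$. They amount to adding consistent tuples $\hat\varphi_F,\hat\varphi_G$ to $F,G$. The functions $\varphi_F,\varphi_G$ are real, supported in $\{1-|t|\ge\La^{-8}\}$, and are $O_{\La^8}(\sqrt\eps\La^{50N})=O_{\La^8}(a^{N+1})$. Recall that arcs $1,3$ act at $t$ near $x$, and arcs $2,4$ at $t$ near $-x$. On each interval below, the two moves listed change $F$ and $G$ independently and respect \eqref{ties}.
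\begin{center}
\begin{tabular}{l|l}
range of $t$&moves\\\hline
$(-0.02,1)$&arcs $1,3$ together; arc $2$\\
$(-0.03,0.1)$&arc $2$; arc $4$\\
$(-0.1,-0.02)$&arc $1$; arc $3$\\
$(-1,-0.03)$&arcs $2,4$ together; arc $3$
\end{tabular}
\end{center}
Layer $2$ is available for $|x|\le0.07$, and layer $1$ for $0.06\le|x|\le1-2\La^{-9}$. So there is a fixed finite chain of overlapping intervals covering $(-1,1)$, on each of which one row and one layer can be used with the margin required in Lemma \ref{move}.

Split $\varphi_F,\varphi_G$ by a subordinate partition of unity. Using fixed bumps in the overlaps, pass the moments of order less than $N$ from each piece to the next. Then these moments vanish for all pieces but the last, and the last has the moments of the whole. All pieces are now consistent, and we apply Lemma \ref{move} to them in succession.
\end{proof}

\subsection{Cancellation of an unshared oscillation}

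Layers $1$ and $2$ lie on arcs which are not tied in pairs, so freezing them creates an error. The next lemma removes it. Note first that after Step (1) all four arcs are tied on ${\rm supp}\,\omega\subset\{1+x\le2\La^{-10}\}$, since neither the earlier cycles nor the moves of Step (1) reach this set.

\begin{lemma}\label{cancel}
Steps (2) and (3) can be carried out keeping \eqref{ties} and the ties $u_1=u_4$, $u_2=u_3$ on ${\rm supp}\,\omega$.
\end{lemma}
\begin{proof}
Let $\la=\La^{100}$ in Step (2) and $\la=\La^{1000}$ in Step (3), and put $\ell=\la^{-1/3}$. Before freezing, the state has scale $1/\ell$ and $E\approx0$. Let $M_0,D_0,\Sigma$ refer to that state. By Lemma \ref{freeze}, freezing adds terms $M_1,D_1$ to $M_0,D_0$. They are transforms of real functions $O_\la(a)$, and are negligible for $|k|\le\la/2$. In this proof, the size and location of a transform mean the size and support of the function or distribution transformed.

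Let $Q$ be a large odd auxiliary integer, take $Q'$ much larger than $Q$, and put
\[
\gamma=\sqrt a=b^{N+2},\qquad\theta(k)=\gamma\,(ik/\la)^Q,\qquad\mu=\la^{1+2/Q}.
\]
The multiplier $\theta$ is purely imaginary. We shall arrange that, at frequencies comparable to $\la$, $M$ is a real multiple and $D$ is an imaginary multiple of the same function.

\smallskip
{\em (a) A factorization of $\Sigma$.} In the sense of distributions, $f_\Sigma''=c_0(\delta_1+\delta_{-1})+\beta$, where $c_0$ is close to $8$ and $\beta$ is bounded and even. The part $\chi_0((1-|t|)/\ell-1)\beta$ is $O_{1/\ell}(1/\ell)$, so its transform is negligible for $|k|\ge\la^{1/2}$. In that range
\[
-k^2\Sigma\approx2c_0\,\Re\big[e^{-ik}(1+\hat\beta_1)\big],
\]
where $\beta_1$ is real, supported in $[-2\ell,0]$, and $\|\beta_1\|_{L^1}\le C\ell$. Let $T,T'$ be Taylor polynomials of high degree of $(1+\cdot)^{1/5}$ and $(1+\cdot)^{-2/5}$, and put
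\[
z=e^{-ik/5}\,T(\hat\beta_1),\qquad z'=e^{2ik/5}\,T'(\hat\beta_1).
\]
These are transforms of real measures of bounded mass, located in $[0.2-C\ell,0.2]$ and $[-0.4-C\ell,-0.4]$. They satisfy $z^5\approx e^{-ik}(1+\hat\beta_1)$ and $z^2z'\approx1$.

In Step (2) take
\[
R=1,\qquad W=-c_0k^{-2}(z^5+\bar z^5).
\]
In Step (3) take
\[
R=z^2-2\cos\tfrac\pi5\,z\bar z+\bar z^2,\qquad W=-c_0k^{-2}(z+\bar z)\big(z^2-2\cos\tfrac{3\pi}5\,z\bar z+\bar z^2\big).
\]
In both cases $R$ and $W$ are real and even, and $RW=-c_0k^{-2}(z^5+\bar z^5)$. Together with \eqref{smooth} this gives
\begin{equation}\label{RW}
M_0\approx RW,\qquad D_0\approx0\qquad\mbox{for }|k|\ge\la^{1/2}.
\end{equation}
The function $\theta W$ is the transform of a real odd distribution supported in $[-1,1]$. By the choice of $\mu$,
\[
|\theta W|\le C\gamma\la^{-Q}|k|^{Q-2}\le C\gamma(1+|k|/\mu)^Q.
\]
So $V=\cI_\mu(\theta W)$ is purely imaginary and has size $O_\mu(\gamma\mu)$. In Step (2) it is located in $\{1/\mu\le1-|t|\le C\ell\}$. In Step (3) it is located within $C\ell$ of $\{\pm0.2,\pm0.6\}$.

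\smallskip
{\em (b) Division by $\theta$.} The function $\kappa_0$ with $\hat\kappa_0(k)=\chi_0(8|k|-1)(ik)^{-Q}$ is real and rapidly decreasing. Put
\[
\kappa(t)=\la\kappa_0(\la t)1_{\{|t|\le\la^{-1/2}\}},\qquad B_1=\gamma^{-1}\hat\kappa\,D_1.
\]
The truncation changes $\hat\kappa$ negligibly, $\theta D_1$ is bounded, and $D_1\approx0$ for $|k|\le\la/2$. Hence $\theta B_1\approx D_1$ on $\R$. Moreover $B_1$ has size $O_\la(\gamma)$, is located within $\la^{-1/2}$ of $D_1$, and is negligible for $|k|\le\la/2$.

In Step (2) put $B_2=0$. In Step (3) a further term is needed, because layer $3$ cannot act near $t=-0.025$. In this step $M_1$ and $B_1$ are located in $|t|\le0.085$. Write
\[
RB_1-M_1=(z^2+\bar z^2)B_1+\hat v,
\]
so that $v$ is supported in $|t|\le0.09$. Put $v_-(t)=\chi_0(-200t)v(t)$ and $B_2=-2\Re(z'\hat v_-)$. Then
\[
R(B_1+B_2)-M_1\approx\big(\hat v-\hat v_--\ov{\hat v_-}\big)+(z^2+\bar z^2)B_1-2\Re\big[(R-z^2)z'\hat v_-\big].
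\]
The first term is located in $[-0.005,0.09]$, and the others in $0.3\le|t|\le0.9$.

Set $B=B_1+B_2$. In both steps $B$ has size $O_\la(\gamma)$ and is negligible for $|k|\le\la/4$, and $B_2$ is real. Up to a negligible term, $RB-M_1$ is located in
\begin{equation}\label{loc}
[-1+\tfrac12\La^{-9},\,-0.045]\ \cup\ [-0.005,\,1-\tfrac12\La^{-9}].
\end{equation}

\smallskip
{\em (c) The moves.} We add $\theta B_2+V$ to $D$ and $RB-M_1$ to $M$. These terms have size $O_{\la^2}(\gamma\la^2)=O_{\la^2}(b^{N+1})$, and they are negligible for $|k|\le\la^{1/2}$. By Parseval's identity, any piece cut from them by a fixed smooth cutoff has negligible moments of order less than $N$. So Lemma \ref{move} applies, at scale $\la^2$, to all the targets below.

Since $\theta B_2+V$ is purely imaginary, it equals $\hat\varphi-\ov{\hat\varphi}$, with $\varphi$ supported in $t<0$. In Step (2), $\varphi$ is supported well inside $\{\omega=1\}$. In layer $4$ we move arcs $1,4$ together with target $\varphi/2$, and arcs $2,3$ together with target $-\varphi/2$. Up to negligible errors, this adds $\hat\varphi-\ov{\hat\varphi}$ to $D$ and nothing to $M$.

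In Step (3), $\varphi$ is supported in $[-0.61,-0.19]$. In layer $4$ we move arcs $1,4$ together with target $\varphi$. This adds $\hat\varphi-\ov{\hat\varphi}$ to $D$ and $2\Re\hat\varphi$ to $M$. The latter term is located in \eqref{loc}.

In either step, the change of $M$ still required is $\hat\varphi_-+\hat\varphi_+$, with $\varphi_-$ and $\varphi_+$ supported in the left and right intervals of \eqref{loc}. In layer $3$ we move arcs $1,3$ together with target $\varphi_+/2$, and arcs $2,4$ together with target $\varphi_-(-t)/2$. This leaves $D$ unchanged. All the stated ties are kept.

\smallskip
{\em (d) The new error.} We now have
\[
M\approx M_0+RB,\qquad D\approx D_0+\theta B+V\qquad\mbox{on }\R.
\]
For $|k|\le\la^{1/2}$ the added terms are negligible, so $E\approx\Re(M_0\ov{D_0})\approx0$. For $\la^{1/2}\le|k|\le\la^{1+1/Q}$, \eqref{Iapprox} and \eqref{RW} give
\[
M\approx R\,(W+B),\qquad D\approx\theta\,(W+B),\qquad E\approx\Re(R\bar\theta)\,|W+B|^2=0.
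\]
For $|k|\ge\la^{1+1/Q}$, both $B$ and $\theta B$ are negligible by \eqref{decay}. Then $M\approx RW$, which is real, and $D\approx V$, which is imaginary. So $E\approx0$ on $\R$.
\end{proof}

\section{Uniqueness and non-uniqueness with broadband sparse data}\label{Uni}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Theta\subset\mathbb S^1$ be finite. Then there are two non-congruent strictly convex bodies $K,L\subset\R^2$ such that
\[
|u^\infty_K(\hx,k)|=|u^\infty_L(\hx,k)|\qquad\mbox{for all }\hx\in\Theta,\ k>0.
\]
Each boundary consists of two closed $C^\infty$ arcs of positive curvature, which meet at two corners. The bodies can be taken arbitrarily close, in the Hausdorff metric, to a fixed centrally symmetric body.
\end{theorem}
\begin{proof}
We may assume that $\Theta$ spans $N\ge2$ distinct lines. For an invertible matrix $T$ we have $\widehat{1_{TK}}(\xi)=|\det T|\,\widehat{1_K}(T^t\xi)$. Choose $T$ so that $T^t$ maps these lines to the lines spanned by $(1,s_j)$, with $|s_j|<s_*$. A rotation followed by a compression of the second coordinate does this. The condition is open, so we may also assume that $Te_1$ and $Te_2$ are not orthogonal. We construct bodies \eqref{KL} with $E=0$, and apply $T$ at the end.

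\smallskip
{\em Cycle $0$.} Initially $u_1=u_3$ and $u_2=u_4$ on $[-0.02,1]$, while $u_1=u_4$ and $u_2=u_3$ on $[-1,-0.02]$. Hence $\sigma=0$ and $H_2=2\Im\hat\varphi$, where
\[
\hat\varphi(k)=\Ex\int_{-1}^{-0.02}\int_{u_2(x)}^{u_1(x)}e^{-ik(x+s_jy)}\,dy\,dx.
\]
This tuple is consistent. Reversing the sign of the layer of cycle $0$ on arc $2$ does not change the law of that arc. After this reversal, $u_1$ and $u_2$ differ on $[-1,-0.02]$ only through the fourth layers of later cycles, and only over $[-0.8,-0.1]$. So $\varphi=O_{\La_0}(b_1)$, with support in $[-0.81,-0.09]$.

Since $b_1\le b_0^{N+1}$, we can move arcs $1,4$ together in the layer of cycle $0$, with target $-\varphi$. Then $\sigma=0$ and $H_2\approx0$, so $E\approx0$. Freeze this layer at frequency $\la_0=\La_0^{10^5}$. By Lemma \ref{freeze} with the second pairing, $E$ remains negligible.

\smallskip
{\em Cycles $q\ge1$.} Suppose that $|E|\le\eps_q$ at the start. Lemmas \ref{reduce} and \ref{cancel} give Steps (1)--(3). In Step (4), Lemma \ref{freeze} applies to layer $3$ with the first pairing, by \eqref{ties}. It applies to layer $4$ with the second pairing, by \eqref{ties} and the ties on ${\rm supp}\,\omega$. So again $E\approx0$ at the end of the cycle.

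\smallskip
{\em Choice of the parameters.} In every cycle, $\eps_{q+1}\ge\La_q^{-J}$ with $J$ depending only on $N$ and $P_q$. Fix the auxiliary integers so that the final error is $O(\La_q^{-J-1})$. The frozen layers of the cycle are $O_\mu(b_q)$ with $\mu=\La_q^{10^5}$. Hence there is a threshold $\La^*(P_q)$, independent of $q$, with the following property. If $\La_q\ge\La^*(P_q)$, the cycle can be completed, its layers satisfy \eqref{old}, and it ends with $|E|\le\eps_{q+1}$.

Take $\La_0\ge\max\{\La^*(P_0),\La^*(P_1)\}$. Then choose $P_q\to\infty$ so slowly that $\La_q\ge\La^*(P_q)$ for all $q$. This fixes all layers in advance, and the cycles can be performed in succession.

\smallskip
{\em The limit.} We have $\sqrt{b_q}=\La_{q+1}^{-P_q/(2\cdot10^6)}$ and $P_q\to\infty$. By \eqref{old}, the frozen layers are summable in every $C^r[-1,1]$. We obtain deterministic smooth arcs $u_\alpha$, with $u_\alpha''\le-1$. They differ uniformly by $O(b_q)$ from the random arcs at the start of cycle $q$. Hence their error is $O(b_q)+\eps_q$ for every $q$, that is, $E=0$. As $\La_0\to\infty$, the bodies \eqref{KL} tend to the lens $K_0=\{|y|\le1-x^2\}$.

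At $x=1/2$ we have $u_1-u_4=b_0+O(b_1)\ne0$, so $K\ne-L$. At a point of $[-0.8,-0.1]$ with $\cos\la_0x=1$ we have $u_1-u_3=2b_0+O(b_1)\ne0$, so $K\ne L$.

An isometry from $TK$ onto $TL$ permutes the corners $\pm Te_1$. It is therefore $\pm{\rm Id}$ or $\pm\varrho$, where $\varrho$ is the reflection in the line $\R Te_1$. The first two have been excluded. The points of $TK_0$ farthest from this line are $\pm Te_2$, and $\varrho$ does not exchange them. Thus $\pm\varrho TK_0\ne TK_0$, and for large $\La_0$ also $\pm\varrho TK\ne TL$. So $TK$ and $TL$ are not congruent.
\end{proof}

The theorem passes to three dimensions for cylinders. Given a finite subset of $\mathbb S^2$, apply it to the directions of the nonzero horizontal projections. Then $K\times[0,1]$ and $L\times[0,1]$ have the same phaseless data, and they are not related by a translation or a point reflection.

We next characterize the sets of directions which suffice.

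\begin{theorem}\label{iff}
The data in {\bf (IP)} determine every planar convex body among convex bodies, up to translation and point reflection, if and only if $\Theta$ is infinite.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{main}. Let $\Theta$ be infinite and let $K,L$ have the same data. The function $|\widehat{1_K}|^2-|\widehat{1_L}|^2$ is real analytic. It has infinitely many zeros on each circle of radius $k\in(k_{min},k_{max})$, so it vanishes identically. Thus $K$ and $L$ have the same covariogram. By \cite{AB}, the covariogram determines a planar convex body among convex bodies up to translation and point reflection.
\end{proof}

For comparison, we record two cases in which finitely many directions are enough. Both follow quickly from known results. We use the theorem of Gardner and McMullen in this form \cite{GM,Gardner}: if four directions have slopes with a transcendental cross ratio, then two planar convex bodies with the same X-rays in these directions are equal. By \eqref{uinf}, $u_K^\infty(\hx,\cdot)$ is the Fourier transform of the X-ray of $K$ orthogonal to $\hx$.

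\begin{theorem}\label{four}
Let $\Theta$ consist of four directions whose slopes have a transcendental cross ratio.
\begin{itemize}
\item[(1)] The data in {\bf (IP)} determine every centrally symmetric convex body among all convex bodies, up to translation.
\item[(2)] Let $z_0\in\R^2$, and let $\tau_1,\tau_2,\tau_3\in\C$ be non-collinear. Then every convex body $K$ is determined among convex bodies by
\[
\big|u_K^\infty(\hx,k)+\tau_le^{-ik\hx\cdot z_0}\big|,\qquad\hx\in\Theta,\quad k\in(k_{min},k_{max}),\quad l=1,2,3.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(1) Let $K$ be symmetric and let $L$ have the same data. Place both centroids at the origin. Let $f,g$ be their X-rays orthogonal to some $\hx\in\Theta$. Then $f$ is even and concave on its support $[-d,d]$.

P\'olya's theorem \cite{Polya} says that $\int_0^dp(t)\sin kt\,dt$ has only real zeros if $p$ is positive, nondecreasing and integrable. It applies to $p=-f_n'$, where $f_n=\min\{f,n(d-|t|)\}+(d^2-t^2)/n$ on $[-d,d]$. So $\hat f_n$ has only real zeros, and by Hurwitz's theorem so has $\hat f$.

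By analyticity, $\hat g(k)\ov{\hat g(\bar k)}=\hat f(k)^2$ on $\C$. Thus $\hat f$ and $\hat g$ have the same zeros with the same multiplicities. Hadamard's theorem gives $\hat g(k)=e^{ick}\hat f(k)$ with $c$ real, and $c=0$ because the centroids agree. Hence $f=g$ in all four directions, and $K=L$.

(2) As in \cite[Lemma 2.1]{JLZ}, a complex number is determined by its distances to three non-collinear points. So the data determine $u_K^\infty(\hx,k)$ on the band, and by analyticity they determine the four X-rays.
\end{proof}

\section{Discussions}\label{Disc}

Theorems \ref{main} and \ref{four} show that, for sparse phaseless data, a reference source does more than fix the position of the target. With the reference of \cite{JLZ}, four receivers determine every homogeneous convex source in the plane. Without a reference, no finite array does, even if all wave numbers are measured exactly.

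The bodies in Theorem \ref{main} depend on $\Theta$, come from an infinite iteration, and are very close to each other. The theorem therefore does not exclude uniqueness for generic bodies, or good approximate reconstruction from many directions. The two corners are used to give all the X-rays the same endpoints. We do not know whether some finite set of directions determines all convex bodies with everywhere smooth boundary, or all convex polygons.

\end{document}
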